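# The shrinkage path in demixing: a $(\log n)^{3/2}$ law under the null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Munteanu and Wornowizki repair a simulated sample by shrinking it and adding a correction, so that the mixture lies in the Kolmogorov-Smirnov band of an observed sample. Their optimal shrinkage factor is a piecewise linear function of the width of the band. We ask how many pieces it has. For two samples of comparable size from the same continuous distribution, with $n$ observations in total, we prove that the number of pieces divided by $(\log n)^{3/2}$ converges in probability to $\sqrt2/(3\sqrt\pi)$. At all but an expected $O(\log n)$ breakpoints, the interval that determines the shrinkage is replaced by a disjoint one. As an application, the convex hull of the (length, sum) pairs of all segments of a Bernoulli sequence has asymptotically twice as many vertices as the path has pieces, whereas prefixes alone give only $O(\log n)$.

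## 1 Introduction

Suppose that $n_1$ observations from a distribution $F$ are compared with $n_2$ simulated values from a distribution $G$. Let $F_e$ and $G_e$ be the empirical distribution functions, and put $n=n_1+n_2$ and $N=n_1n_2/n$. Munteanu and Wornowizki [10] compute the largest weight $s_{opt}$ that $G_e$ can have in a mixture lying within $K/\sqrt N$ of $F_e$.

The critical value $K$ is the only tuning parameter of this method, so it is natural to look at the whole *shrinkage path* $K\mapsto s_{opt}(K)$. The path is piecewise linear. Each nonconstant piece belongs to an interval in which the simulation oversamples and which prevents a larger weight. The number of pieces therefore counts the different diagnoses that the method can give for one pair of samples. How many are there when the simulation is in fact correct?

In the present work we show that, for continuous $F=G$ and comparable sample sizes, the answer is
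$$\big(c_*+o_P(1)\big)(\log n)^{3/2},\qquad c_*=\frac{\sqrt2}{3\sqrt\pi}=0.2659\ldots$$
We also determine how the pieces are spread over the range of $K$.

The problem reduces to the convex hull of the (length, sum) pairs of all segments of a binary word. Bernholt, Eisenbrand and Hofmeister [1] use this hull to solve interval problems in linear time. The closest earlier result we know is the deterministic bound $O(n^{2/3})$ on its size given by Jo and Köppl [7], who study maximum-sum segments with a variable offset. Rossellini et al. [12] treat the related worst case for binary isotonic regression. For prefixes of a random sequence, the order $\log n$ goes back to Sparre Andersen [14]. For one fixed offset, Iglehart [6] and Karlin and Dembo [8] found the extreme value behaviour of the best segment sum, and Dembo and Karlin [2] proved normal limits for high-scoring segments. We use their excursion and tilting method, but need vanishing drift, fixed sample sizes and all offsets at once. Our local limit is the process that Eddy and Gale [3] found for convex hulls of Gaussian samples, also known as Smith's model [13]. To our knowledge, neither the constant nor the order of magnitude of the segment hull of a random word was known.

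Section 2 states the problem. Section 3 reduces it to segment scores and distinguishes two kinds of breakpoints. Section 4 counts them and ends with the main result, Theorem 10. Section 5 gives the application to convex hulls, and Section 6 concludes.

## 2 Problem Definition

For $K>0$ put $\delta=K/\sqrt N$, $L=\max(0,F_e-\delta)$ and $U=\min(1,F_e+\delta)$. Call $s\in[0,1]$ feasible if
$$L\le sG_e+(1-s)\mathcal H\le U$$
for some nondecreasing step function $\mathcal H:\mathbb R\to[0,1]$ vanishing at $-\infty$. The largest feasible value is $s_{opt}(K)$. By [10, proof of Lemma 1], $s$ is feasible if and only if
$$sG_e(z)\le U(z)\quad\text{and}\quad L(z')-sG_e(z')\le U(z'')-sG_e(z'')\tag{1}$$
for all $z$ and all $z'<z''$ in the pooled sample.

**Problem.** Determine the number $R_n$ of linear pieces of $s_{opt}$ on $(0,\infty)$, and the number $R_n(\beta)$ of pieces on $[n^{-\beta/2},\infty)$ for $0<\beta\le1$.

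Throughout, all observations are independent, $F=G$ is continuous, and $p=n_2/n$ stays in a fixed compact subset of $(0,1)$. Positive constants $c,C$ and implied constants may depend on this subset. Logarithms are natural.

Let $\xi_k=1$ if the $k$-th smallest pooled value is simulated, and $\xi_k=0$ otherwise. Then $\xi$ is uniform among the words of length $n$ with $n_2$ ones. We denote its law by $\mathbb P$. The law of independent letters with success probability $q$ is $\mathbb P_q$, and $\mathrm{Bin}_q(\ell,b)$ is the probability of $b$ ones among $\ell$ such letters.

## 3 The shrinkage path

In this section we express the path through maximal segment scores and bound the less frequent of its two kinds of breakpoints.

### 3.1 Reduction to segment scores

An interval is a set $I=(i,j]=\{i+1,\dots,j\}$ with $0\le i\le j\le n$. It contains $b(I)$ ones, and its *score* at $t\in(0,1)$ is
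$$S_t(I)=b(I)-t|I|.$$
When $t$ is clear we write $S_k=S_t((0,k])$. Define
$$M(t)=\max_I S_t(I),\qquad A_v^+(t)=\max_{k\ge v}S_t((v,k]),\qquad A_v^-(t)=\max_{k\le v}S_t((k,v]),$$
and put $A=\max(A_0^+,A_n^-)$ and $\Psi=\max(M/2,A)$. All these functions are convex and piecewise linear. We call their breakpoints *kinks*. A maximum of such functions has at most as many pieces as they have together, because it uses each line at most once.

**Lemma 1.** *Let $s\in(0,1)$ and $t=n_2/(sn_1+n_2)\in(p,1)$. Then $s$ is feasible if and only if $\delta\ge\Psi(t)/(n_1t)$. The breakpoints of the path with $s_{opt}<1$ correspond to the kinks of $\Psi$ in $(p,1)$, and $R_n$ is their number plus two.*

*Proof.* Put $G_e(I)=b(I)/n_2$ and $F_e(I)=(|I|-b(I))/n_1$. After inserting $L$ and $U$, condition (1) says that $sG_e(I)-F_e(I)$ is at most $2\delta$ for all intervals and at most $\delta$ for prefixes and suffixes. This difference equals $S_t(I)/(n_1t)$, which proves the first claim.

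Since $1/t$ is affine in $s$, the function $s\mapsto\Psi(t)/(n_1t)$ is convex and piecewise linear, and its kinks correspond to those of $\Psi$. It is positive and tends to $0$ as $s\to0$, so it is strictly increasing. Up to the scaling of $K$, the path is its inverse, followed by the constant piece $s_{opt}=1$. □

We call an interval *binding* if its constraint in this proof holds with equality at $s_{opt}<1$.

### 3.2 Shifts and jumps

An interval is *optimal* at $t$ if its score is $M(t)$. It is *tight* if it is optimal and contains no other optimal interval. If $(i,j]$ is optimal, then $S_k\ge S_i$ for $k\le j$ and $S_k\le S_j$ for $k\ge i$. If it is tight, then also $S_i<S_k<S_j$ for $i<k<j$. Hence distinct tight intervals are disjoint.

We call $t$ a *shift* if two distinct optimal intervals have the same left end or the same right end. We call it a *jump* if two tight intervals have different lengths.

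If $(i,j]\subsetneq(i',j']$ are both optimal, then so is $(i,j']$, and $t$ is a shift. So away from shifts all optimal intervals are tight. In particular, every kink of $M$ is a shift or a jump.

Shifts can be counted by an injection combined with the classical rotation argument of fluctuation theory.

**Lemma 2.** *The expected number of shifts in $(0,1)$ is at most $2(1+\log n)/p$. For each $v$, the expected number of kinks of $A_v^+$ in $(0,1)$ is at most $(1+\log n)/p$, and likewise for $A_v^-$.*

*Proof.* Suppose that $(i,j]$ and $(i,j']$ are optimal at $t$, with $k=j'-j>0$ as small as possible. The word $E=\xi_{j+1}\cdots\xi_{j'}$ has $b=tk$ ones, and its proper nonempty prefixes have negative score. Every nontrivial rotation of such a word has a prefix of positive score. Thus there are at most $\binom kb/k$ such words.

Replace $E$ by the single letter $1$, and call the resulting word $\xi'$. Its maximal score at $t$ is $M(t)+1-t$, and $j+1$ is the smallest right end of an interval attaining this score. So $(E,\xi')$ determines $t$, then $j$, and then $\xi$. By Vandermonde's identity, the expected number of these values $t$ is at most
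$$\binom n{n_2}^{-1}\sum_{k=1}^n\frac1k\sum_b\binom kb\binom{n-k+1}{n_2-b+1}=\frac{n+1}{n_2+1}\sum_{k=1}^n\frac1k\le\frac{1+\log n}p.$$
The same injection with the left end fixed at $v$ treats $A_v^+$. Reversing the word gives the remaining cases. □

The jumps are more numerous, for the following intuitive reason. Near $t=p+\theta$, the best intervals from different parts of the word have scores that differ by about $1/\theta$. Their lengths differ by about $\sqrt{\log(n\theta^2)}/\theta^2$. The leader should therefore change about $\sqrt{\log(n\theta^2)}$ times while $\theta$ doubles, and there are of order $\log n$ doublings. The next section proves this.

## 4 Analysis of the path

A local limit theorem gives the lower bound. A first moment computation for pairs of tight intervals gives an upper bound with the same constant.

### 4.1 Preliminaries

Let $\theta=t-p>0$ and $\sigma^2=p(1-p)$. Let $\gamma>0$ solve $\mathbb E_pe^{\gamma(\xi_1-t)}=1$, and put $p^*=pe^{\gamma(1-t)}$. On the first $k$ letters, $\mathbb P_{p^*}$ has density $e^{\gamma S_k}$ with respect to $\mathbb P_p$. We use the following functions of $t$:
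$$\mu=p^*-t,\quad\lambda=n\gamma\theta,\quad\Lambda=\log\lambda,\quad m=\frac\Lambda\gamma,\quad\bar\ell=\frac m\mu,\quad D=\frac{\sigma\sqrt{\bar\ell}}\mu .$$
Here $m$ and $\bar\ell$ will be the typical score and length of an optimal interval, and $D$ the scale on which the length fluctuates.

A sequence $t=t_n$ is *admissible* if $\theta\to0$ and $n\theta^2\to\infty$. Limits below are taken along arbitrary admissible sequences, so they hold uniformly between any two such sequences. Statements about independent letters do not require $p=n_2/n$.

Applying the implicit function theorem to $\gamma^{-1}\log\mathbb E_pe^{\gamma\xi_1}=p+\theta$ shows that $\gamma/\theta$ is smooth in $(p,\theta)$, with value $2/\sigma^2$ at $\theta=0$. Differentiation in $t$ gives $\gamma'=\gamma/\mu$. Consequently
$$\mu\sim\theta,\qquad\gamma D\sim\frac{\sqrt{2\Lambda}}\theta,\qquad m'=-\bar\ell+O(\theta^{-2}),\qquad m''\sim\frac{2\Lambda}{\gamma\theta^2}.\tag2$$
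We also use $p^\pm=p\pm\theta/\Lambda^2$, for which $\sqrt n\,|p^\pm-p|\to\infty$. Replacing $p$ by $p^\pm$ at fixed $t$ gives parameters with
$$\gamma^\pm=\gamma\big(1+O(\Lambda^{-2})\big),\qquad\Lambda^\pm=\Lambda+O(\Lambda^{-2}).\tag3$$

The first lemma passes from fixed sample sizes to independent letters. An event is increasing if it is preserved by changing zeros into ones, and decreasing if its complement is increasing.

**Lemma 3.** *Let $\mathbb Q$ be uniform on the words of length $k$ with $kq$ ones, and let $k\to\infty$.*

*(a) If $E$ is increasing or decreasing, then $\mathbb Q(E)\le2\mathbb P_q(E)$.*

*(b) If $E$ is decreasing and $\sqrt k(q-q')\to\infty$, or increasing and $\sqrt k(q'-q)\to\infty$, then $\mathbb Q(E)\le(1+o(1))\mathbb P_{q'}(E)$.*

*(c) If $E$ depends on $o(k)$ given letters and $q$ is bounded away from $0$ and $1$, then $\mathbb Q(E)\le(1+o(1))\mathbb P_q(E)$.*

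*Proof.* The conditional probability of a decreasing event decreases with the number of ones. Hence $\mathbb P_{q'}(E)\ge\mathbb Q(E)\,\mathbb P_{q'}(\sum\xi_i\le kq)$. The last factor is at least $1/2$ for $q'=q$, because an integer binomial mean is a median. In (b) it tends to $1$. Increasing events are symmetric.

For (c), a pattern of $r=o(k)$ letters with $u$ ones has likelihood ratio $\mathrm{Bin}_q(k-r,kq-u)/\mathrm{Bin}_q(k,kq)$. By the local limit theorem this is at most $1+o(1)$, uniformly in $u$. □

We now collect standard facts about independent letters; see [4, Chapter XII]. If the drift of $S$ has absolute value at least $\theta/2$, the Hájek-Rényi inequality gives
$$\Pr(S_k\text{ has the strict sign of the drift for all }k\ge r)\ge1-\frac C{r\theta^2}.\tag4$$
The exponential martingale gives
$$\mathbb P_p(\sup_k S_k\ge h)\le e^{-\gamma h},\qquad\mathbb P_{p^*}(\inf_k S_k\le-h)\le e^{-\gamma h}.\tag5$$

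Let $\zeta=\min\{k\ge1:S_k\le0\}$ and $a=\mathbb E_p|S_\zeta|\in[t(1-p),1]$. Iterating $\zeta$ cuts the walk into independent *cycles* under $\mathbb P_p$. Change of measure, duality and Wald's identity yield
$$f_+:=\mathbb P_{p^*}(\zeta=\infty)=1-\mathbb E_pe^{\gamma S_\zeta}\sim\gamma a,\qquad f_-:=\mathbb P_p(\sup_kS_k\le0)=\frac1{\mathbb E_p\zeta}=\frac\theta a.\tag6$$

Let $V=\max_{k<\zeta}S_k$ be the height of the first cycle, and let $\zeta_h=\min\{k:S_k>h\}$ for $h\ge0$. Then
$$\mathbb P_p(V>h)=\mathbb E_{p^*}\big[e^{-\gamma S_{\zeta_h}};\zeta_h<\zeta\big],\qquad\mathbb P_{p^*}(\zeta<\infty\mid\zeta_h<\zeta)\le e^{-\gamma h}.\tag7$$
The overshoot is at most $1$. Therefore
$$\mathbb P_p(V>h)\ge c\gamma e^{-\gamma h}\ \text{ for all }h\ge0,\qquad\mathbb P_p(V>h)\sim\gamma ae^{-\gamma h}\ \text{ if }\gamma h\to\infty.\tag8$$

**Lemma 4.** *Let $t$ be admissible and $n$ large, and let $M_k$ be the maximal score of an interval within the first $k$ letters.*

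*(a) For all $k\ge1$ and $h\ge0$,*
$$\mathbb P_p(M_k\ge h)\le(2+k\gamma\theta)e^{-\gamma h},\qquad\mathbb P_p(M_k\le h)\le2\exp(-ck\gamma\theta e^{-\gamma h}).$$

*(b) If $r\theta^2\to\infty$ and $q=p^*+o(\theta)$, then*
$$\mathbb P_q(S_1,\dots,S_r>0)\,\mathbb P_p(S_1,\dots,S_r\le0)\le(1+o(1))\gamma\theta.$$

*Proof.* (a) Put $W_j=S_j-\min_{i\le j}S_i$, so that $M_k=\max_{j\le k}W_j$. Write $W_j=W_{j-1}+\xi_j-t+\Delta_j$, where $\Delta_j\ge0$ vanishes unless $W_j=0$. Then
$$0\le e^{\gamma W_j}-e^{\gamma(W_{j-1}+\xi_j-t)}\le\gamma\Delta_j.$$
Thus $e^{\gamma W_j}$ is a submartingale, with mean at most $1+\gamma\mathbb E_p(W_k-S_k)$ at time $k$. Time reversal and (5) give $\mathbb E_pW_k\le1/\gamma$. Doob's inequality proves the first bound.

By Hoeffding's inequality, $S_k\le-k\theta/2$ except with probability $e^{-k\theta^2/2}$. In that case at least $k\theta/2$ cycles are complete, since each descends by at most $1$. The second bound now follows from (8).

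(b) Harris's inequality [5] states that two increasing, or two decreasing, events of independent letters are nonnegatively correlated. With (4), it bounds the two factors by $(1+o(1))\mathbb P_q(\zeta=\infty)$ and $(1+o(1))f_-$. By Spitzer's formula,
$$-\log\mathbb P_q(\zeta=\infty)=\sum_{k\ge1}\frac1k\,\mathbb P_q(S_k\le0).$$
Replacing $q$ by $p^*$ changes the $k$-th probability by at most $\min(C|q-p^*|\sqrt k,\,e^{-k\theta^2/2})$, by the inequalities of Pinsker and Hoeffding. Split the sum at $\omega/\theta^2$, with $\omega$ fixed and large. The total change is at most $o(1)\sqrt\omega+C/\omega$. Hence $\mathbb P_q(\zeta=\infty)\sim f_+$, and (6) completes the proof. □

### 4.2 The local limit

Fix an admissible $t$ and put $t(\tau)=t-\tau/(\gamma D)$. Give each interval the coordinates $X_I=\gamma S_t(I)-\Lambda$ and $Y_I=(|I|-\bar\ell)/D$. Then
$$Z_n(\tau):=\gamma M(t(\tau))-\Lambda-\tau\bar\ell/D=\max_I\,(X_I+\tau Y_I).$$
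Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $e^{-x}\varphi(y)\,dx\,dy$, and define
$$Z(\tau)=\max_{(x,y)\in\Pi}(x+\tau y).$$
On a bounded range of $\tau$, only finitely many of these lines exceed any given level. So $Z$ is piecewise linear, and $\Pr(Z(\tau)\le z)=\exp(-e^{-z+\tau^2/2})$.

We first find $\Pi$ among the cycles. The *ascent* of a cycle is the interval from its start to its first maximum.

**Lemma 5.** *Under $\mathbb P_p$, the points $(X_I,Y_I)$ of the ascents of the cycles completed by time $n$ converge in law to $\Pi$ on every half-plane $\{x>x_0\}$. Moreover, $\mathbb P_p(\gamma M(t)-\Lambda\le x)\to\exp(-e^{-x})$.*

*Proof.* The completed cycles descend by $W_n-S_n=(1+o_P(1))n\theta$ in total. Their number is therefore $(1+o_P(1))n\theta/a$. For $h=(\Lambda+x)/\gamma$, equation (8) gives $(n\theta/a)\mathbb P_p(V>h)\to e^{-x}$. This proves the second claim, since $M(t)$ lies between the largest height of the completed cycles and the largest height when one more cycle is included.

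By the Poisson limit theorem for independent points, it remains to show that the first ascent $I$ satisfies $\mathbb P_p(Y_I\le y\mid V>h)\to\Phi(y)$. Given $V>h$, the strong Markov property and (4) show that $|I|-\zeta_h=O_P(\theta^{-2})=o_P(D)$. By (7), the conditional law of $\zeta_h$ is within $o(1)$ in total variation of its law under $\mathbb P_{p^*}(\,\cdot\mid\zeta=\infty)$.

Under $\mathbb P_{p^*}$, let $\rho$ be the last time of the overall minimum. The conditioned walk has the law of $(S_{\rho+j}-S_\rho)_{j\ge0}$. Put $k=\lfloor\bar\ell+yD\rfloor$. By (4), $\rho=O_P(\theta^{-2})=o_P(k)$. By (5) and time reversal, both $|S_\rho|$ and $\max_{j\le k}S_j-S_k$ are $O_P(1/\theta)$. The walk also moves by only $O_P(1/\theta)$ during the $O(\theta^{-2})$ steps after $k$. Hence
$$\max_{j\le k}(S_{\rho+j}-S_\rho)=S_k+O_P(1/\theta).$$
Now $S_k$ has mean $h+y\sigma\sqrt{\bar\ell}+O(1/\theta)$ and standard deviation $(1+o(1))\sigma\sqrt{\bar\ell}\gg1/\theta$. By the central limit theorem, the conditional probability of $\zeta_h\le k$ tends to $\Phi(y)$. □

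Next we show that the other intervals do not affect the limit, and we return to fixed sample sizes.

**Lemma 6.** *Under $\mathbb P$, the process $Z_n$ converges in law to $Z$, uniformly on compact sets.*

*Proof.* For convex functions on $\mathbb R$ it suffices to prove convergence of the finite-dimensional distributions. Taylor's formula and (2) give, uniformly for bounded $\tau$,
$$Z_n(\tau)=\gamma\big[M(t(\tau))-m(t(\tau))\big]+\tau^2/2+o(1).\tag9$$

First work under $\mathbb P_p$. Lemma 5 at the admissible point $t(\tau)$ shows that $Z_n(\tau)\to Z(\tau)$ in law for each $\tau$. Let $Z_n'\le Z_n$ be the maximum over the ascents with $X_I>x_0$, where $x_0\to-\infty$ sufficiently slowly. By Lemma 5 at $t$, the finite-dimensional distributions of $Z_n'$ converge to those of $Z$.

The nonnegative variable $\arctan Z_n(\tau)-\arctan Z_n'(\tau)$ thus has mean tending to $0$. So $Z_n(\tau)-Z_n'(\tau)\to0$ in probability, which proves the claim under $\mathbb P_p$.

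By (3), replacing $p$ by $p^\pm$ changes $\gamma$ and $\gamma D$ by factors $1+o(1)$, and changes $m(t(\tau))$ by $o(1/\gamma)$. In view of (9), the process $Z_n$, still normalised with $p$, has the same limit under $\mathbb P_{p^\pm}$. The event $\{Z_n(\tau_i)\le z_i\text{ for }i=1,\dots,k\}$ is decreasing. Applying Lemma 3(b) to it and to its complement finishes the proof. □

The kinks of the limit can be counted exactly. The same rate underlies the formula of Rényi and Sulanke [11] for Gaussian polygons.

**Lemma 7.** *Let $\nu_T$ be the number of kinks of $Z$ in $(0,T)$. Then $\nu_T/T\to1/\sqrt\pi$ in probability as $T\to\infty$.*

*Proof.* With $u=x+y^2/2$ we have $Z(\tau)-\tau^2/2=\max\,(u-(\tau-y)^2/2)$. The points $(u,y)$ have intensity $(2\pi)^{-1/2}e^{-u}\,du\,dy$, which is invariant under translations in $y$. The kinks therefore form a stationary ergodic point process.

Parametrise two lines by their slopes $y,y'$ and their crossing point $(\tau,z)$. The Jacobian is $|y-y'|$. By the Mecke formula [9], the intensity of kinks, evaluated at $\tau=0$, is
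$$\frac12\iint|y-y'|\varphi(y)\varphi(y')\,dy\,dy'\int e^{-2z}\exp(-e^{-z})\,dz=\frac1{\sqrt\pi}.$$
The ergodic theorem gives the claim. □

### 4.3 Counting the jumps

Uniform convergence cannot exclude many tiny additional pieces, so the upper bound needs a separate argument. Fix $\beta\in(0,1]$ and put
$$\theta_-=n^{-1/2}(\log n)^{1/8},\qquad\theta_+=n^{(\beta-1)/2}(\log n)^{-1/8},\qquad\mathcal T=[p+\theta_-,\,p+\theta_+].$$
Every sequence in $\mathcal T$ is admissible. By (2),
$$\Gamma_n:=\int_{\mathcal T}\gamma D\,dt\sim\int_{\theta_-}^{\theta_+}\sqrt{2\log(n\theta^2)}\,\frac{d\theta}\theta\sim\frac{\sqrt2}3(\beta\log n)^{3/2}.\tag{10}$$
Let $r=\lfloor\sqrt\Lambda/\theta^2\rfloor$, so that $\theta^{-2}\ll r\ll\bar\ell\ll n$. The next lemma removes atypical optimal intervals for all $t\in\mathcal T$ simultaneously.

**Lemma 8.** *There are $\varepsilon_n\to0$ and events $\mathcal G_n$ with $\mathbb P(\mathcal G_n)\to1$ on which the following holds for all $t\in\mathcal T$.*

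*(a) $|M(t)/m-1|\le\varepsilon_n$, and every optimal interval satisfies $\big||I|/\bar\ell-1\big|\le\varepsilon_n$.*

*(b) Every optimal interval has at least $r$ letters on either side, and disjoint optimal intervals are separated by at least $2r$ letters.*

*Proof.* (a) Fix a small $\varepsilon>0$. Lemmas 3(a) and 4(a) give
$$\mathbb P(|M(t)/m-1|>\varepsilon)\le C\lambda^{-\varepsilon}+4\exp(-c\lambda^\varepsilon).$$
Take a geometric grid of ratio $1+\varepsilon$ covering $[\theta_-/2,2\theta_+]$. Along it, $\lambda$ grows geometrically from a value tending to infinity, so these bounds sum to $o(1)$. Since $M$ is monotone and $\varepsilon$ is arbitrary, $M/m\to1$ in probability, uniformly on this range.

If $I$ is optimal at $t$ and $0<\eta<1/2$, then
$$\frac{M(t)-M(t+\eta\theta)}{\eta\theta}\le|I|\le\frac{M(t-\eta\theta)-M(t)}{\eta\theta}.$$
The two bounds are $(1+o_P(1))\bar\ell/(1\pm\eta)$, uniformly in $\mathcal T$. Letting $\eta\to0$ slowly proves (a).

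(b) Use a grid of ratio $1.01$, and evaluate the parameters at the grid point just below $t$. Given (a), an interval optimal at $t$ has length at most $2\bar\ell$ and has score at least $0.9m$ at that grid point. Also $r(t)\le\bar\ell$.

Cover the word by $O(\lambda)$ stretches of length $O(\bar\ell)$ such that any $6\bar\ell$ consecutive letters lie in one of them. If (b) fails, then a stretch of length $O(\bar\ell)$ at one end of the word contains an interval of score at least $0.9m$, or some stretch of the cover contains two disjoint ones. Under $\mathbb P_p$, Lemma 4(a) bounds the probability of one such interval in a given stretch by $C\Lambda\lambda^{-0.9}$. By the strong Markov property, the probability of two is at most the square of this.

These events are increasing, so Lemma 3(a) bounds their union by $C\Lambda^2\lambda^{-0.8}$ under $\mathbb P$. The sum over the grid tends to $0$. □

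The following estimate is the main step. It uses that the contents of two intervals of different lengths determine the only $t$ at which they can tie.

**Lemma 9.** *The number $J_n$ of jumps in $\mathcal T$ satisfies $\mathbb E[J_n1_{\mathcal G_n}]\le(1+o(1))\Gamma_n/\sqrt\pi$.*

*Proof.* A jump supplies tight intervals $I,I'$ of lengths $\ell$ and $\ell+k$, with $k\ge1$. Suppose they contain $b$ and $b+j$ ones. Then $t=j/k$, and their common score is $h=b-t\ell$. Put $x=\gamma h-\Lambda$.

Fix $(k,j,\ell,b)$ compatible with Lemma 8(a), and fix one of the at most $n^2$ placements compatible with Lemma 8(b). All estimates below are uniform in these choices. The *local part* consists of $I$, $I'$ and the four disjoint margins of $r$ letters next to them. Two events must occur:

- $E_1$: The intervals have the prescribed numbers of ones. From each of their four ends, the first $r$ partial scores read inwards are positive, and the first $r$ read outwards are nonpositive.
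- $E_2$: No interval inside one of the three remaining stretches has score above $h$.

**The local part.** It has $O(\bar\ell)=o(n)$ letters, so $\mathbb P(E_1)\le(1+o(1))\mathbb P_p(E_1)$ by Lemma 3(c). Under $\mathbb P_p$ its six components are independent.

Given its number of ones, $I$ is a uniform word with frequency $b/\ell=t+h/\ell=p^*+o(\theta)$. Apply Lemma 3(c) again to its first and last $r$ letters, and do the same for $I'$. By Lemma 4(b), each of the four ends contributes at most $(1+o(1))\gamma\theta$. Since $\mathrm{Bin}_p(\ell,b)=e^{-\gamma h}\mathrm{Bin}_{p^*}(\ell,b)$ and $n\gamma\theta e^{-\gamma h}=e^{-x}$, we obtain
$$n^2\,\mathbb P(E_1)\le(1+o(1))(\gamma\theta)^2e^{-2x}\,\mathrm{Bin}_{p^*}(\ell,b)\,\mathrm{Bin}_{p^*}(\ell+k,b+j).\tag{11}$$

**The rest of the word.** Condition on a local part satisfying $E_1$. Its total score is at most $2h$. The other letters are therefore uniformly arranged with a frequency of at least
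$$p-O(\theta\bar\ell/n)=p-o(\theta/\Lambda^2).$$
As $E_2$ is decreasing, Lemma 3(b) gives $\mathbb P(E_2\mid E_1)\le(1+o(1))\mathbb P_{p^-}(E_2)$. By (3), $\gamma^-h-\Lambda^-=x+o(1)$.

Under $\mathbb P_{p^-}$ the three stretches are independent, and their total length is $n-o(n)$. If a stretch has length $(w+o(1))n$ with $w>0$, Lemma 5 shows that it contributes the factor $\exp(-we^{-x})+o(1)$ for bounded $x$. Passing to subsequences along which the three relative lengths converge gives the first bound below. Lemma 4(a), applied to the longest stretch, gives the second:
$$\mathbb P(E_2\mid E_1)\le\begin{cases}\exp(-e^{-x})+o(1)&\text{for bounded }x,\\ C\exp(-ce^{-x})&\text{for all }x\text{ considered.}\end{cases}\tag{12}$$

**Summation over $\ell$ and $b$.** Fix an integer $u$. For each $\ell$, exactly one $b$ has $\lfloor h\rfloor=u$. Put $y=(\mu\ell-u)/(\mu D)$ and note that $b-p^*\ell=h-\mu\ell$. Both binomial laws in (11) have standard deviation $(1+o(1))\mu D$. Stirling's formula gives the bound $\mathrm{Bin}_{p^*}(\ell,b)\le C\ell^{-1/2}e^{-2(b-p^*\ell)^2/\ell}$. Together with the local limit theorem, this yields
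$$\mathrm{Bin}_{p^*}(\ell,b)\le\frac{\varphi(y)+o(1)e^{-cy^2}}{\mu D}.$$
The second binomial factor obeys the same bound with $y+k/D$ in place of $y$.

The values of $y$ are spaced by $1/D$. So the sum of the products over $\ell$ is at most $\psi_n(k/D)/(\mu^2D)$, where
$$\psi_n(v)=\psi(v)+o(1)e^{-cv^2}$$
and $\psi=\varphi*\varphi$ is the normal density with variance $2$.

As $u$ varies, $x$ runs through consecutive cells of length $\gamma$. By (12) and dominated convergence, the suprema of $e^{-2x}\mathbb P(E_2\mid E_1)$ over these cells sum to at most
$$\frac{1+o(1)}\gamma\int e^{-2x}\exp(-e^{-x})\,dx=\frac{1+o(1)}\gamma.$$
Since $\mu\sim\theta$, the total contribution of $(k,j)$ is at most $(1+o(1))(\gamma/D)\psi_n(k/D)$.

**Summation over $k$ and $j$.** Fix a small $\eta>0$. Divide $\mathcal T$ into cells on which $\theta$ increases by a factor between $1+\eta/2$ and $1+\eta$. On a cell of width $w$, the parameters $\gamma$ and $D$ vary by factors $1+O(\eta)$. For each $k$, at most $kw+1$ fractions $j/k$ lie in the cell. Because $\int_0^\infty v\psi(v)\,dv=1/\sqrt\pi$, the cell contributes at most
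$$\big(1+O(\eta)+o(1)\big)\frac{w\gamma D}{\sqrt\pi}+O(\gamma).$$
The last term is negligible, since $w\gamma D\ge c\eta\sqrt\Lambda$. Summing over the cells and letting $\eta\to0$ proves the lemma. □

### 4.4 The number of pieces

We can now solve the problem of Section 2.

**Theorem 10.** *Let two independent samples come from the same continuous distribution, and let $n\to\infty$ with $n_2/n$ bounded away from $0$ and $1$. Then, in probability,*
$$\frac{R_n}{(\log n)^{3/2}}\to c_*=\frac{\sqrt2}{3\sqrt\pi},\qquad\frac{R_n(\beta)}{(\log n)^{3/2}}\to c_*\beta^{3/2}\quad\text{for each fixed }\beta\in(0,1].$$
*The expected number of breakpoints at which two distinct binding intervals overlap is $O(\log n)$.*

*Proof.* **Lower bound on $\mathcal T$.** Fix $T>0$. Starting from $t_0=p+\theta_+$, form windows $(t_{i+1},t_i)$ with $t_{i+1}=t_i-T/(\gamma D)(t_i)$, as long as they lie in $\mathcal T$. There are $(1+o(1))\Gamma_n/T$ of them.

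On any one window, $A=O_P(1/\gamma)$ by (5), Lemma 3(a) and monotonicity, while $M\ge(1-o_P(1))\Lambda/\gamma$. So $\Psi=M/2$ throughout the window with probability tending to $1$.

Near each kink of $Z$, an inequality $Z(\tau-\eta)+Z(\tau+\eta)>2Z(\tau)$ persists under small uniform perturbations. The number of kinks is therefore lower semicontinuous. Given $\varepsilon>0$, Lemmas 6 and 7 allow us to choose $T$ such that, for large $n$, each window contains at least $(1-\varepsilon)T/\sqrt\pi$ kinks of both $M$ and $\Psi$ with probability at least $1-\varepsilon^2$.

By Markov's inequality, with probability at least $1-\varepsilon$ this holds in all but a fraction $\varepsilon$ of the windows. Hence both functions have at least $(1-o_P(1))\Gamma_n/\sqrt\pi$ kinks in $\mathcal T$.

**Upper bound on $\mathcal T$.** By Lemma 2, both functions have at most $J_n+O_P(\log n)$ kinks in $\mathcal T$. Thus $Q_n=\sqrt\pi J_n1_{\mathcal G_n}/\Gamma_n$ satisfies $Q_n\ge1-o_P(1)$. Lemma 9 gives $\mathbb EQ_n\le1+o(1)$, so
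$$\mathbb E(Q_n-1)_+=\mathbb EQ_n-1+\mathbb E(1-Q_n)_+\to0.$$
By (10), both $M$ and $\Psi$ have $(c_*+o_P(1))(\beta\log n)^{3/2}$ kinks in $\mathcal T$.

**Outside $\mathcal T$.** By convexity, optimal lengths do not increase with $t$. On $\mathcal G_n$, for large $n$ and $0<t\le p+\theta_-$, they are therefore at least $d=\lfloor n/(\log n)^{1/4}\rfloor$. On this range $M=\max_v(A_v^-+A_v^+)$, where $v$ runs through the multiples of $d$ in $[0,n]$. By Lemma 2, this gives $O_P((\log n)^{5/4})$ kinks.

For $\beta=1$ and $t\ge p+\theta_+$, optimal lengths are $O((\log n)^{5/4})$ on $\mathcal G_n$. Each kink changes the integer slope of $M$, so the same bound holds there. Passing from $M$ to $\Psi$ adds $O_P(\log n)$ kinks. Lemma 1 now gives the limit of $R_n$.

**Restricted bands.** By Lemma 1, the critical value corresponding to $t$ is $\sqrt N\,\Psi(t)/(n_1t)$, which decreases in $t$. Since $M/2\le\Psi\le M$, Lemma 8 shows that it is $n^{-\beta/2+o(1)}$ at $t=p+\theta_+$ on $\mathcal G_n$. Thus, with probability tending to $1$ and up to an additive constant, $R_n(\beta)$ lies between the counts obtained above for any fixed exponents $\beta'<\beta<\beta''$. For $\beta=1$ we use $R_n$ as the upper bound. Letting the exponents tend to $\beta$ gives the limit of $R_n(\beta)$.

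**Overlaps.** A linear piece of $A$ agrees with $\Psi$ at no more than two kinks of $\Psi$. At a kink with $\Psi>A$, the binding intervals are the optimal ones, and these are pairwise disjoint unless the kink is a shift. Lemma 2 proves the last claim. □

## 5 Application

The proof also determines the size of the polygon
$$\mathcal C_n=\operatorname{conv}\{(|I|,b(I)):I\text{ an interval}\}$$
considered in [1, 7]. Every scan statistic that is a convex function of the length and sum of a segment attains its maximum at a vertex of $\mathcal C_n$.

**Corollary 11.** *Let $\xi$ be as in Section 2, or let it consist of $n$ independent Bernoulli letters with a fixed parameter in $(0,1)$. Then the number of vertices of $\mathcal C_n$, divided by $(\log n)^{3/2}$, converges in probability to $2\sqrt2/(3\sqrt\pi)$.*

*Proof.* Apart from at most two edges, of slopes $0$ and $1$, the upper edges correspond to the kinks of $M$ in $(0,1)$. The proof of Theorem 10 with $\beta=1$ shows that there are $(c_*+o_P(1))(\log n)^{3/2}$ of these. Exchanging zeros and ones gives the same count for the lower edges. For independent letters, condition on the number of ones. □

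The polygon $\mathcal C_n$ is the hull of the differences $P_j-P_i$ with $i\le j$, where $P_k=(k,b((0,k]))$. If all pairs $i,j$ are allowed, the hull becomes the Minkowski sum of $\operatorname{conv}\{P_k\}$ and its reflection. By Lemma 2 it then has only $O(\log n)$ vertices on average. The additional factor $\sqrt{\log n}$ is thus caused by the order constraint alone.

## 6 Conclusion

For a correct simulation and comparable sample sizes, the shrinkage path has $(c_*+o_P(1))(\log n)^{3/2}$ pieces, with a constant that does not depend on the ratio of the sizes. Asymptotically, almost every breakpoint moves the binding interval to a disjoint region. Theorem 10 also locates the pieces: almost all of them belong to bands much narrower than those of the usual significance levels. Since the shifts are bounded only by a term of order $\log n$, the limit should not be read as a numerical prediction for moderate $n$.

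We have proved convergence in probability only. The expectation of $R_n$ and its fluctuations remain open, as does the behaviour for $F\ne G$. We expect Corollary 11 to hold with the same constant for a broad class of light-tailed increments, but our count of the jumps uses that the letters are binary.

## References

[1] Bernholt, T., Eisenbrand, F., Hofmeister, T.: Constrained Minkowski sums: a geometric framework for solving interval problems in computational biology efficiently. Discrete Comput. Geom. **42**:22–36 (2009)

[2] Dembo, A., Karlin, S.: Central limit theorems of partial sums for large segmental values. Stoch. Process. Appl. **45**:259–271 (1993)

[3] Eddy, W. F., Gale, J. D.: The convex hull of a spherically symmetric sample. Adv. Appl. Probab. **13**:751–763 (1981)

[4] Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley, New York (1971)

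[5] Harris, T. E.: A lower bound for the critical probability in a certain percolation process. Proc. Camb. Philos. Soc. **56**:13–20 (1960)

[6] Iglehart, D. L.: Extreme values in the GI/G/1 queue. Ann. Math. Stat. **43**:627–635 (1972)

[7] Jo, S., Köppl, D.: Indexing range maximum-sum segment queries with offsets. arXiv:2607.18739 (2026)

[8] Karlin, S., Dembo, A.: Limit distributions of maximal segmental score among Markov-dependent partial sums. Adv. Appl. Probab. **24**:113–140 (1992)

[9] Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press, Cambridge (2017)

[10] Munteanu, A., Wornowizki, M.: Demixing empirical distribution functions. Technical Report 02/2014, SFB 876, TU Dortmund (2014)

[11] Rényi, A., Sulanke, R.: Über die konvexe Hülle von n zufällig gewählten Punkten. Z. Wahrsch. Verw. Gebiete **2**:75–84 (1963)

[12] Rossellini, R., Barber, R. F., Ren, Z., Soloff, J. A.: An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301 (2026)

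[13] Smith, R. L.: Max-stable processes and spatial extremes. Manuscript (1990)

[14] Sparre Andersen, E.: On the fluctuations of sums of random variables II. Math. Scand. **2**:195–223 (1954)
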